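# Phase Boundary of Susceptibility Propagation with Diagonal Consistency on Sparse Random Networks at Zero Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved susceptibility propagation of Yasuda and Tanaka adds diagonal parameters to the Bethe free energy, and these parameters vanish on trees. We ask when they remain negligible on networks that are only locally tree-like. We treat the stable unmagnetized solution at zero field on sparse random networks with bounded couplings, finitely many hidden node types, and a type-independent mean-square coupling strength. The parameters are negligible and the susceptibility matrix has no extensive eigenvalue if and only if belief propagation has neither a spin-glass nor an ordering instability. If only the ordering instability is present, the susceptibility matrix aligns with the unstable pattern of types. These statements survive arbitrary changes of $o(n)$ bounded couplings. Consequently, one explicit point on the central path of the standard semidefinite relaxation detects two assortative communities down to the Kesten–Stigum threshold, at every mean degree $d>1$.

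## I. Introduction

Approximate covariances of Markov random fields are needed in statistical physics and in inference. Susceptibility propagation (SusP) computes them as the linear response of belief propagation [1]. On a network with loops, its output generally violates the identity $\langle S_i^2\rangle=1$.

Yasuda and Tanaka [2] restored this identity by introducing one parameter $\Lambda_i$ at each node. Their method, the improved susceptibility propagation (I-SusP), extends the adaptive Thouless–Anderson–Palmer (TAP) equation [3]. Related constraints were studied by Raymond and Ricci-Tersenghi [4]. It is shown in [2] that $\Lambda=0$ on a tree, and robustness to the network structure is observed numerically.

A large sparse random network looks like a tree near almost every node, but the equations for $\Lambda$ are global. Does $\Lambda$ still vanish on such a network, and what has the method detected when it does not?

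We study this question for the stable unmagnetized solution at zero field. For the ensemble of Sec. II B, we find the exact region in which $\Lambda$ is negligible and there is no long-range order. Across its ordering boundary, the solution recovers hidden structure.

The result also bears on the standard semidefinite program (SDP) for two communities. Known guarantees for that program approach the Kesten–Stigum threshold at large degree [5,6], and it is predicted to miss the threshold at finite degree [7]. We show that a specified point of its central path attains the threshold at every mean degree above one.

## II. Setting and Main Result

### A. I-SusP at Zero Field

Consider $n$ Ising spins with couplings $J_{ij}$ and no fields, with the inverse temperature absorbed into $J$. Put
$$t_{ij}=\tanh J_{ij},\qquad K_{ij}=\frac{t_{ij}}{1-t_{ij}^2}=\frac12\sinh 2J_{ij}.$$
Zero messages and magnetizations solve the belief propagation equations of [2]. The remaining equations are then $\chi_{ii}=1$ and
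$$(1+\Lambda_i)\chi_{ik}=\delta_{ik}+\sum_j\eta^{(k)}_{j\to i},\qquad \eta^{(k)}_{i\to j}=t_{ij}\big(\chi_{ik}-\eta^{(k)}_{j\to i}\big).$$
Eliminating $\eta$ gives, with $\Lambda=\mathrm{diag}(\Lambda_i)$,
$$\chi=(H+\Lambda)^{-1},\qquad H_{ii}=1+\sum_jK_{ij}t_{ij},\qquad H_{ij}=-K_{ij}.\tag{1}$$
Here $H$ is the Bethe Hessian [8]. The diagonal of $(H+\Lambda)\chi=I$ reads
$$\Lambda_i=\sum_jK_{ij}(\chi_{ij}-t_{ij}).\tag{2}$$

We call a solution *stable* if $H+\Lambda$ is positive definite. Zero magnetization is then a strict local minimum of the extended free energy of [2]. We do not require it to be a global minimum.

By a *correlation matrix* we mean a positive definite matrix with unit diagonal. On such matrices define
$$\Phi_J(X)=\sum_{i<j}\Big[K_{ij}(X_{ij}-t_{ij})-\frac12\ln(1-t_{ij}^2)\Big]+\frac12\ln\det X .$$
This function is strictly concave and tends to $-\infty$ at singular matrices. Its stationarity condition is $(X^{-1})_{ij}=-K_{ij}$ for $i\ne j$. Hence there is exactly one stable solution, and its $\chi$ maximizes $\Phi_J$. This is a standard convex problem of determinant maximization [9].

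We measure a change of couplings by
$$D(J,J')=\sum_{i<j}|K_{ij}-K'_{ij}|.$$
The summand of $\Phi_J$ has derivative $X_{ij}-t_{ij}$ with respect to $K_{ij}$, and $K_{ij}t_{ij}$ has derivative $\tanh2J_{ij}$. Therefore
$$|\Phi_J(X)-\Phi_{J'}(X)|\le2D,\qquad\sum_{i,j}|H_{ij}-H'_{ij}|\le4D.\tag{3}$$

### B. Sparse Random Networks and Phase Boundary

Fix $\tau\in(0,1)$, a real number $\gamma$, a positive probability vector $(\pi_1,\dots,\pi_q)$, and finite measures $\rho_{ab}=\rho_{ba}$ on $[-\tau,\tau]$.

The nodes have independent types $\sigma_i$ with law $\pi$. Given the types, each pair independently becomes a link with $t_{ij}\in dt$ with probability $\rho_{\sigma_i\sigma_j}(dt)/n$. Let $E$ be the set of links. Every other pair receives the background value $t_{ij}=-\gamma/n$, and $\gamma=0$ is allowed. This defines the couplings $J$.

We assume that
$$\nu=\sum_b\pi_b\int t^2\rho_{ab}(dt)$$
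does not depend on $a$. The matrix
$$M_{ab}=\pi_b\Big(\int t\,\rho_{ab}(dt)-\gamma\Big)$$
is self-adjoint on $L^2(\pi)$. Let $\mu_k$ be its eigenvalues and $f_k$ orthonormal eigenvectors. Put $\mu=\max_k\mu_k$ and $\|M\|=\max_k|\mu_k|$.

The conditions $\nu>1$ and $\mu>1$ are the usual spin-glass and ordering instabilities of belief propagation. For $q=1$ and $\gamma=0$ they give the phase boundaries of Viana and Bray [10].

With $F_k=(f_k(\sigma_i))_{i\le n}$, define the overlap with the unstable patterns by
$$\Omega(X)=\frac1{n^2}\sum_{k:\,\mu_k>1}F_k^{\mathsf T}XF_k .$$
The operator, Frobenius and trace norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Limits are in probability as $n\to\infty$, and "w.h.p." means with probability tending to one.

**Theorem.** Let $J'$ be any couplings, possibly chosen with knowledge of $J$ and $\sigma$. Put $D=D(J,J')$, and let $(\chi,\Lambda)$ be the stable solution for $J'$.

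**(a)** If $\nu\le1$, $\mu\le1$ and $D=o(n)$, then each of
$$\sum_i|\Lambda_i|,\qquad\|\chi\|,\qquad\sum_{(i,j)\in E}|\chi_{ij}-t_{ij}|,\qquad|\Phi_{J'}(\chi)|$$
is $o(n)$.

**(b)** Suppose that $\nu\le1<\mu$, and put
$$w=\frac{\mu-1}{\|M\|}\Big(2-\nu-\frac1\mu\Big)^2.$$
There is $c>0$, depending only on $\tau$ and $\min_a\pi_a$, such that w.h.p. every $J'$ with $D\le c(\mu-1)wn$ satisfies
$$\Omega(\chi)\ge cw,\qquad \min\Big\{\sum_i|\Lambda_i|,\ \Phi_{J'}(\chi)\Big\}\ge c(\mu-1)wn .$$
If moreover $\nu<1$ and $D=o(n)$, then $\Omega(\chi)\le48(\mu-1)/(1-\nu)+o(1)$.

**(c)** If $\nu>1$, there is $c'>0$, depending on the ensemble, such that w.h.p. every $J'$ with $D\le c'n$ satisfies $\sum_i|\Lambda_i|+\|\chi\|\ge c'n$.

Thus, for $D=o(n)$, we have $\sum_i|\Lambda_i|+\|\chi\|=o(n)$ exactly when $\max(\nu,\mu)\le1$. For fixed $\nu<1$ and bounded $\|M\|$, the overlap sets in linearly in $\mu-1$.

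## III. Derivation of the Phase Boundary

### A. Local Estimates

Below, $C$ denotes constants that depend only on the ensemble. Let $H_G$ be the matrix $H$ of (1) built from the links alone, and put
$$\Phi_G(X)=\sum_E\Big[K_{ij}(X_{ij}-t_{ij})-\frac12\ln(1-t_{ij}^2)\Big]-\frac{\gamma}{2n}\mathbf 1^{\mathsf T}X\mathbf 1+\frac12\ln\det X .$$
Since $|E|=O(n)$ w.h.p., Eq. (3) gives
$$|\Phi_{J'}-\Phi_G|\le2D+O(1),\qquad H'=H_G+\frac\gamma n\mathbf 1\mathbf 1^{\mathsf T}+B,\qquad\sum_{i,j}|B_{ij}|\le4D+O(1).\tag{4}$$
In particular,
$$\Phi_G(\chi)\ge\max\Phi_G-4D-O(1).\tag{5}$$

The following three lemmas use only the local structure of the network. They are proved in the appendices.

**Lemma 1.** For $\omega>0$, the quantity
$$\frac1n\Big[\ln|\det(H_G-\mathrm i\omega)|+\sum_E\ln(1-t_{ij}^2)\Big]$$
converges to a constant $\ell(\omega)$. Moreover $\limsup_{\omega\downarrow0}\ell(\omega)\le-\Delta$, where $\Delta=0$ for $\nu\le1$ and $\Delta=\frac12\int_1^\nu(1-1/x)^2dx>0$ for $\nu>1$.

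**Lemma 2.** Let $\varepsilon>0$ and $\theta=1-\alpha\in(0,1]$ with $\theta^2\nu<1$. W.h.p. there is a correlation matrix $Y$, with $\|Y\|$ bounded independently of $n$, such that
$$\|Y\|_F^2\le\frac{3n}{1-\theta^2\nu},\qquad\sum_E|Y_{ij}-\theta t_{ij}|\le\varepsilon n,\qquad\Phi_G(Y)\ge-C(\alpha^2+\varepsilon)n .$$

**Lemma 3.** Let $\nu\le1<\mu$ and $m(y)=y/\sqrt{1+y^2}$. There is $c_0>0$, depending only on $\tau$ and $\min_a\pi_a$, such that w.h.p. some $y\in\mathbb R^n$ satisfies
$$Q(y):=\sum_i(H_G)_{ii}y_i^2-2\sum_EK_{ij}m(y_i)m(y_j)+\frac\gamma n\Big(\sum_im(y_i)\Big)^2\le-c_0(\mu-1)wn .$$

### B. Entropy Inequality

The main step is an upper bound on $\Phi_G$ that holds for all correlation matrices at once. Define
$$L(X)=\frac1{2n}\sum_k(\mu_k-1)F_k^{\mathsf T}XF_k,\qquad\Gamma=\Phi_G-L .$$
The function $\Gamma$ is concave, and
$$|L(X)|\le C\|X\|,\qquad L(X)\le\frac n2(\mu-1)_+\,\Omega(X).\tag{6}$$

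**Proposition.** Uniformly over correlation matrices $X$,
$$\Gamma(X)\le C\|X\|_F^2/n+o(n).\tag{7}$$
If $\nu\le1$, then uniformly
$$\Gamma(X)\le o(n).\tag{8}$$

*Proof.* Let $\psi_t$ be the density of a standard Gaussian pair with correlation $t$, relative to an independent pair:
$$\psi_t(x,x')=\frac1{\sqrt{1-t^2}}\exp\frac{2txx'-t^2(x^2+x'^2)}{2(1-t^2)} .$$
For $x\sim N(0,X)$, Gaussian integration gives
$$\mathbb E_X\ln\psi_t(x_i,x_j)=\frac{t(X_{ij}-t)}{1-t^2}-\frac12\ln(1-t^2),\qquad\mathbb E_X\psi_t(x_i,x_j)=\frac1{1-tX_{ij}}.\tag{9}$$

Condition on $\sigma$. Let $P$ be the orthogonal projection onto the vectors that are constant on each type, and put
$$\Psi(x)=\sum_E\ln\psi_{t_{ij}}(x_i,x_j)-\frac1n\sum_{i<j}\int\big(\psi_t(x_i,x_j)-1\big)\rho_{\sigma_i\sigma_j}(dt)+\frac{1-1/n}2\,x^{\mathsf T}Px .$$
The pairs are independent and $1+z\le e^z$. Hence, for fixed $x$, the exponential of the first two terms has mean at most one over the network.

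Since $P$ has rank at most $q$, the variable $Z=\mathbb E_{x\sim N(0,I)}e^{\Psi(x)}$ therefore has mean at most $n^{q/2}$. Thus $Z\le n^q$ w.h.p. This event does not involve $X$.

The relative entropy of $N(0,X)$ with respect to $N(0,I)$ is $-\frac12\ln\det X$. On the above event, the Gibbs variational inequality gives, for every $X$,
$$\mathbb E_X\Psi+\frac12\ln\det X\le q\ln n .$$
Insert (9) and use $z/(1-z)\le z+z^2/(1-\tau)$ for $|z|\le\tau$. The result is
$$\Phi_G(X)\le\frac1{2n}\sum_{i,j}\Big(\int t\,\rho_{\sigma_i\sigma_j}(dt)-\gamma\Big)X_{ij}-\frac12\operatorname{tr}PX+\frac Cn\|X\|_F^2+O(\ln n).$$
The expression in parentheses equals $\sum_k\mu_kf_k(\sigma_i)f_k(\sigma_j)$. By the law of large numbers, $nP_{ij}=\sum_kf_k(\sigma_i)f_k(\sigma_j)+o(1)$ uniformly. This proves (7).

For $\nu\le1$, concavity removes the quadratic error. Take $Y$ from Lemma 2 with $\alpha>0$ and $\varepsilon=\alpha^2$. By (6), $\Gamma(Y)\ge-C\alpha^2n$. The matrix $X_\alpha=(1-\alpha)Y+\alpha X$ satisfies $\|X_\alpha\|_F^2\le2\alpha^2n^2+O(n)$. Applying (7) to it gives
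$$\alpha\Gamma(X)\le\Gamma(X_\alpha)-(1-\alpha)\Gamma(Y)\le C\alpha^2n+o(n).$$
Divide by $\alpha$, which is arbitrarily small. ∎

### C. Proof of the Theorem

**A stability estimate for $\nu\le1$.** Take $Y$ from Lemma 2. Let $r_1,\dots,r_n$ be the eigenvalues of $R=Y^{-1/2}\chi Y^{-1/2}$. Then
$$\Gamma\Big(\frac{\chi+Y}2\Big)-\frac{\Gamma(\chi)+\Gamma(Y)}2=\frac12\sum_k\ln\frac{1+r_k}{2\sqrt{r_k}}\ge\frac1{16}\|(I-R)_+\|_F^2 .$$
The first term on the left is at most $o(n)$, by (8).

Next, $\chi-Y$ is the difference of the positive semidefinite matrices $Y^{1/2}(R-I)_+Y^{1/2}$ and $Y^{1/2}(I-R)_+Y^{1/2}$. These have equal traces, because $\operatorname{tr}\chi=\operatorname{tr}Y$. Thus
$$\|\chi-Y\|_1\le2\|Y\|_F\|(I-R)_+\|_F .$$

Suppose that $D=o(n)$. Lemma 2 and (5) give $\Phi_G(\chi)\ge-o(n)$, so $-\Gamma(\chi)\le\frac n2(\mu-1)_+\Omega(\chi)+o(n)$ by (6). Combining these bounds,
$$\frac{\|\chi-Y\|_1^2}{n^2}\le\frac{48(\mu-1)_+\Omega(\chi)+C(\alpha^2+\varepsilon)}{1-\theta^2\nu}+o(1).\tag{10}$$

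**Part (a).** Here $L\le0$. Equations (8) and (4), with the lower bound on $\Phi_G(\chi)$ just obtained, give $\Phi_{J'}(\chi)=o(n)$.

Take $\varepsilon=\alpha^2$ in (10). Since $1-\theta^2\nu\ge\alpha$, we get $\|\chi-Y\|_1\le C\sqrt\alpha\,n$ w.h.p. As $\|Y\|$ is bounded and $\alpha$ is arbitrary, $\|\chi\|=o(n)$.

A signed adjacency matrix of maximum degree $k$ has norm at most $k$. Hence the links whose endpoints both have degree at most $k$ contribute at most $k\|\chi-Y\|_1$ to $\sum_E|\chi_{ij}-Y_{ij}|$. Each other link contributes at most $2$, and their number is an arbitrarily small multiple of $n$ for large $k$. Letting $\alpha\to0$ and then $k\to\infty$ gives $\sum_E|\chi_{ij}-t_{ij}|=o(n)$.

Finally, apply (2) to $J'$ and replace $J'$ by $J$ in its coefficients. Since $\|\chi\|_F^2\le n\|\chi\|$,
$$\sum_i|\Lambda_i|\le4D+C\sum_E|\chi_{ij}-t_{ij}|+C\|\chi\|_F+O(1)=o(n).$$

**Part (b).** Take $y$ from Lemma 3 and $Y$ from Lemma 2. Put $m_i=m(y_i)$ and $s_i=(1+y_i^2)^{-1/2}$. Then
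$$X_{ij}=s_is_jY_{ij}+m_im_j$$
is a correlation matrix, and $\ln\det X\ge\ln\det Y-\sum_iy_i^2$. We have $K_{ij}t_{ij}\ge0$ and $0\le1-s_is_j\le\min\{1,(y_i^2+y_j^2)/2\}$. Therefore
$$\Phi_G(X)-\Phi_G(Y)\ge-\frac12Q(y)-C\sum_E|Y_{ij}-t_{ij}|-|\gamma|\,\|Y\| .$$
For small $\alpha$ and $\varepsilon$, this yields $\max\Phi_G\ge c_0(\mu-1)wn/3$.

Choose $c=c_0/30$. Then (5) gives $\Phi_G(\chi)\ge c_0(\mu-1)wn/5-O(1)$. The lower bound on $\Phi_{J'}(\chi)$ follows from (4). The lower bound on $\Omega(\chi)$ follows from (8) and (6).

Stability, (4), and $|m_i|\le\min(1,|y_i|)$ give
$$0\le m^{\mathsf T}(H'+\Lambda)m\le Q(y)+4D+O(1)+\sum_i|\Lambda_i| .$$
This proves the lower bound on $\sum_i|\Lambda_i|$.

For the upper bound, the vectors $F_k/\sqrt n$ are asymptotically orthonormal and $\|Y\|$ is bounded. Hence $\Omega(\chi)\le\|\chi-Y\|_1/n+o(1)$. When $\nu<1$, use (10) with $\alpha=0$ and let $\varepsilon\to0$.

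**Part (c).** Fix $\omega$ with $\ell(\omega)<-\Delta/2$, and put $\Xi=\sum_i|\Lambda_i|+4D$. By (4), $\|H'+\Lambda-H_G\|_1\le\Xi+O(1)$.

The function $\ln|x-\mathrm i\omega|$ is $1/\omega$-Lipschitz and exceeds $\ln x$ for $x>0$. The trace norm of a perturbation bounds the total displacement of the ordered eigenvalues. Thus
$$-\ln\det\chi\le\ln|\det(H_G-\mathrm i\omega)|+\Xi/\omega+O(1).$$
By (1), (4) and Lemma 1, w.h.p.
$$2\Phi_G(\chi)=\operatorname{tr}(\Lambda+B)\chi+\ln\det\chi-\sum_E\ln(1-t_{ij}^2)\ge\frac{\Delta n}2-\Big(1+\frac1\omega\Big)\Xi-O(1).$$
On the other hand, (6) and (7) give $\Phi_G(\chi)\le C\|\chi\|+o(n)$. Hence $\Xi+\|\chi\|$ is at least a positive multiple of $n$, which proves (c) for small $c'$. ∎

## IV. Application to Community Detection

### A. Connection to Semidefinite Relaxation

Let the labels $\sigma_i=\pm1$ be independent and uniform. Link two nodes with probability $c_{\rm in}/n$ if their labels agree, and with probability $c_{\rm out}/n$ otherwise, where $c_{\rm in}>c_{\rm out}$. Put
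$$d=\frac{c_{\rm in}+c_{\rm out}}2,\qquad\mu=\frac{c_{\rm in}-c_{\rm out}}{2\sqrt d}.$$
The Kesten–Stigum threshold is $\mu=1$. For $\mu\le1$, no estimator is correlated with $\sigma$ [11].

The standard SDP maximizes $\operatorname{tr}(A-\frac dn\mathbf 1\mathbf 1^{\mathsf T})X$ over positive semidefinite matrices with unit diagonal, where $A$ is the observed adjacency matrix. For $d>1$, consider the following point of its central path:
$$X^*=\operatorname*{argmax}_{X\succ0,\ X_{ii}=1}\Big\{\operatorname{tr}\Big(A-\frac dn\mathbf 1\mathbf 1^{\mathsf T}\Big)X+\frac{d-1}{\sqrt d}\ln\det X\Big\}.$$

**Corollary.** Let $d>1$. If $\mu>1$, then w.h.p.
$$\sigma^{\mathsf T}X^*\sigma\ge c\,(1-1/\mu)^3n^2,$$
even after up to $c(1-1/\mu)^4(c_{\rm in}-c_{\rm out})n$ adversarial insertions and deletions of links. The constant $c>0$ is absolute for $d\ge2$, and depends only on $d$ for $1<d<2$. If $\mu\le1$ and $o(n)$ links are changed, then $\|X^*\|=o(n)$.

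*Proof.* Give every link the value $t=1/\sqrt d$, so that $\nu=1$ and $K=\sqrt d/(d-1)$. Take $\gamma=Kd$. The eigenvalues of $M$ are $-K$, on the constant vector, and $\mu$, on the label vector.

The matrix $X^*$ is the stable solution for $K'_{ij}=K(A_{ij}-d/n)$. After $k$ changes of links, $D\le Kk+O(1)$. Apply the theorem. For $d\ge2$ we may take $\tau=1/\sqrt2$, and we have $K\le2/\sqrt d$ and, when $\mu>1$, $\|M\|\le\sqrt2\mu$. ∎

To obtain labels, sample $x\sim N(0,X^*)$ and set $\hat\sigma_i=\operatorname{sign}x_i$. The arcsine formula and the Schur product theorem give $\mathbb E(\hat\sigma\cdot\sigma)^2\ge\frac2\pi\sigma^{\mathsf T}X^*\sigma$.

### B. Weighted Links

Suppose instead that a link of weight $W$ appears with probability $(1+\sigma_i\sigma_j\tanh W)\rho(dW)/n$, where $\rho$ is a finite measure of finite support. Reconstruction is impossible when $\int\tanh^2W\,d\rho<1$ [12].

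If this integral exceeds one, choose $\beta\in(0,1)$ with $\int\tanh^2(\beta W)\,d\rho=1$. Use the couplings $\beta W$ and the background $\gamma=\int\tanh(\beta W)\,d\rho$. Then $\nu=1$, and
$$\mu=\int\tanh(\beta W)\tanh W\,d\rho>1 .$$
By part (b), I-SusP recovers the labels partially throughout this range, and it tolerates perturbations with $D$ up to a positive multiple of $n$.

### C. Discussion

Robust recovery at the Kesten–Stigum threshold is already known for algorithms designed for that purpose [13,14]. Recent ones use convex programs built from the Bethe Hessian [15,16], and we do not claim a larger tolerance than theirs. Without perturbations, Dong and McKenzie [17] proved that eigenvectors of the Bethe Hessian succeed for all $d>1$. A diagonal correction learned from the data was proposed heuristically by Zhang [18].

The new results here are the two-sided phase boundary of the diagonal matching equation and the optimal threshold for the central path of the standard SDP. For the endpoint of that path, Fan and Montanari [6] proved detection when $\mu>\min(2-1/d,\,1+Cd^{-1/4})$.

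The upper bounds in [6,14] rest on the spectral theory of nonbacktracking matrices. The Proposition replaces that theory by one first moment and concavity. Entropy arguments for Gaussian processes on random regular graphs appear in [19]. Local feasible matrices, as in Lemma 2, were used in [5,6], and test vectors built from the hidden labels, as in Lemma 3, were used in [14,17].

Both ingredients of I-SusP matter. Without $\Lambda$, one isolated clique of $k$ nodes with $(k-2)t>1$ makes $H$ indefinite. Without the Bethe approximation one has the adaptive TAP equation, which at zero field maximizes the same function with $K_{ij}=J_{ij}$. In the corresponding region of part (a), its link correlations converge to the root in $(-1,1)$ of $t/(1-t^2)=J_{ij}$, instead of $\tanh J_{ij}$.

## V. Conclusion

For the ensemble of Sec. II B, the stable zero-field solution of I-SusP has negligible diagonal parameters and no long-range order exactly when $\nu\le1$ and $\mu\le1$. For $\nu\le1<\mu$ it detects the hidden pattern, even after a small extensive perturbation.

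For $\nu>1$, we have shown only that $\sum_i|\Lambda_i|+\|\chi\|$ is extensive. The structure of the solution in that region and the case of nonzero fields are not treated here.

## Appendix A: Bethe Hessian on the Limiting Tree

The network converges locally in probability to a multitype Poisson tree [20]. Its root $o$ has a type of law $\pi$. The children $(b,t)$ of a node of type $a$ form a Poisson process of intensity $\pi_b\rho_{ab}(dt)$. All moments of the degrees are bounded uniformly in $n$. We write
$$\langle\!\langle\,\cdot\,\rangle\!\rangle=\sum_{a,b}\pi_a\pi_b\int\rho_{ab}(dt)\,\mathbb E[\,\cdot\,],$$
where unprimed and primed quantities belong to independent trees with root types $a$ and $b$.

**Self-adjointness.** Let $\mathcal H$ be the matrix $H$ of (1) on the tree. It is almost surely essentially self-adjoint on finitely supported vectors, by the following argument of [21].

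Start from the ball of radius $R$, and repeatedly add all children of any member that has more than $k$ children. For large fixed $k$ this process is subcritical, so it ends in a finite set $\mathcal B$. If $\mathcal H\phi=\pm\mathrm i\phi$ with $\phi\in\ell^2$, summing $\operatorname{Im}\bar\phi_x(\mathcal H\phi)_x$ over $\mathcal B$ gives
$$\sum_{x\in\mathcal B}|\phi_x|^2\le C\sqrt k\sum_{\mathrm{depth}(x)\ge R}|\phi_x|^2 .$$
Letting $R\to\infty$ shows that $\phi=0$.

Strong resolvent convergence now applies. For bounded continuous $\varphi$, the diagonal and link entries of $\varphi(H_G)$ converge locally, jointly with the network, to those of $\varphi(\mathcal H)$.

**The Green function.** For real finitely supported $\phi$,
$$\langle\phi,\mathcal H\phi\rangle=\phi_o^2+\sum_{x\ne o}\frac{(\phi_x-t_x\phi_{\mathrm{parent}(x)})^2}{1-t_x^2},$$
where $t_x$ belongs to the link above $x$. Any node can serve as the root in this identity, so $\mathcal H$ is nonnegative and injective.

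The form is that of a Gaussian Markov chain $\xi$ whose covariance $T_{xy}$ is the product of the $t$'s along the path from $x$ to $y$. Taking the supremum over finitely supported $\phi$,
$$g:=(\mathcal H^{-1})_{oo}=\sup_\phi\big(2\phi_o-\langle\phi,\mathcal H\phi\rangle\big)=\lim_{R\to\infty}\operatorname{Var}(\xi_o\mid\xi\text{ at depth }R)\le1 .$$

Consider the usual linear estimator $W_R=\sum_{\mathrm{depth}(x)=R}T_{ox}\xi_x$. Averaging over the tree given $\sigma_o$, and grouping pairs by their last common ancestor, gives
$$\mathbb E\operatorname{Cov}(\xi_o,W_R)=\nu^R,\qquad\mathbb E\operatorname{Var}W_R=\sum_{k=0}^R\nu^{2R-k}.$$
The conditional variance above is at most $1-\operatorname{Cov}(\xi_o,W_R)^2/\operatorname{Var}W_R$. The Cauchy–Schwarz inequality therefore yields
$$\mathbb E[1-g\mid\sigma_o]\ge1-1/\nu\qquad(\nu>1).\tag{A1}$$

*Proof of Lemma 1.* The empirical spectral distribution of $H_G$ converges, and $\mathbb E\operatorname{tr}H_G^2=O(n)$. Hence the quantity in the lemma converges in $L^1$, and it suffices to compute its mean.

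Replace $\rho_{ab}$ by $s\rho_{ab}$ and differentiate in $s\in[0,1]$. Let $\mathsf G$ be the resolvent at $\mathrm i\omega$ of the network without the link $(i,j)$. By the rank-two determinant formula, inserting this link with value $t$ changes the bracket in the lemma by
$$\ln\big|(1-t\mathsf G_{ij})^2-t^2(1-\mathsf G_{ii})(1-\mathsf G_{jj})\big| .$$
This change is at most $C/\omega$ in absolute value, because the perturbation has bounded trace norm.

For a uniformly chosen pair, $\mathsf G_{ij}\to0$, since each row of a resolvent has norm at most $1/\omega$. The two diagonal entries converge to independent copies of $g_\omega=((\mathcal H-\mathrm i\omega)^{-1})_{oo}$, evaluated on trees of intensity $s\rho$. Hence
$$\ell(\omega)=\frac12\ln(1+\omega^2)+\frac12\int_0^1\big\langle\!\big\langle\ln|1-t^2(1-g_\omega)(1-g'_\omega)|\big\rangle\!\big\rangle\,ds .$$
We have $|g_\omega|\le1$, and $g_\omega\to g$ as $\omega\downarrow0$. The reverse Fatou lemma, the bound $\ln(1-z)\le-z$, and (A1) with $s\nu$ in place of $\nu$ give
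$$\limsup_{\omega\downarrow0}\ell(\omega)\le-\frac\nu2\int_0^1\Big(1-\frac1{s\nu}\Big)_+^2ds=-\Delta .\qquad∎$$

*Proof of Lemma 2.* In this proof, build $H_G$, $\mathcal H$ and $T$ from $\theta t$ in place of $t$. The vector $T_o=(T_{ox})_x$ satisfies
$$\mathbb E\|T_o\|^2=\frac1{1-\theta^2\nu},\qquad\mathcal HT_o=\delta_o .$$
Put $\varphi(x)=(x^2+\omega^2)^{-1/2}$. The vector $\varphi(\mathcal H)\delta_o=\varphi(\mathcal H)\mathcal HT_o$ has norm at most $\|T_o\|$ and tends to $T_o$ as $\omega\downarrow0$. The bound $g\le1$ holds at every node, so all entries of the positive operator $\varphi(\mathcal H)$ have modulus at most one.

Let $Z=\varphi(H_G)$ and $z_i=\max(1,Z_{ii})$. Define $Y_{ii}=1$ and $Y_{ij}=Z_{ij}/\sqrt{z_iz_j}$ for $i\ne j$. This adds a nonnegative diagonal matrix to a rescaling of $Z$. Hence $Y$ is a correlation matrix, and
$$\|Y\|\le1+1/\omega,\qquad\|Y\|_F^2\le n+\operatorname{tr}Z^2,\qquad\ln\det Y\ge\ln\det Z-\sum_i\ln z_i .$$

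Local convergence gives $\sum_i\ln z_i=o(n)$ and the required bound on $\|Y\|_F$. For small $\omega$, it also gives $\sum_E|Y_{ij}-\theta t_{ij}|\le\varepsilon n$. For small $\omega$, Lemma 1 gives
$$\ln\det Y\ge\sum_E\ln(1-\theta^2t_{ij}^2)-\varepsilon n .$$

Finally, the function $r\mapsto K_{ij}r+\frac12\ln(1-r^2)$ is stationary at $r=t_{ij}$ and has bounded second derivative on $[-\tau,\tau]$. Replacing $t_{ij}$ by $\theta t_{ij}$ thus costs at most $C\alpha^2$ per link. The background term of $\Phi_G(Y)$ is $O(1)$. This proves the last bound. ∎

## Appendix B: Construction of an Unstable Direction

We prove Lemma 3. In this appendix, constants depend only on $\tau$ and $\min_a\pi_a$. Let $f$ be a unit eigenvector of $M$ with eigenvalue $\mu$, so that $|f|\le C$. Put
$$\delta=1-\frac1\mu,\qquad\kappa=1-\frac{(1-\tau)\delta}2,\qquad V=\frac1{1-\kappa^2\nu}\le\frac C{\delta+1-\nu}.$$

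**A linear field on the tree.** Start from $u_x^{(0)}=f(\sigma_x)$ and iterate
$$u_x^{(k+1)}=f(\sigma_x)+\kappa\Big(\sum_{z\text{ child of }x}t_zu_z^{(k)}-\sum_b\pi_bf(b)\int t\,\rho_{\sigma_xb}(dt)\Big).$$
By induction, the expression in parentheses is a centered compound Poisson variable given $\sigma_x$. The second moments of successive differences contract by the factor $\kappa^2\nu<1$. Hence $u_o^{(k)}$ converges, almost surely and in $L^2$, to a limit $u$ with
$$\mathbb E[u\mid\sigma_o=a]=f(a),\qquad\mathbb Eu^2=1+\kappa^2\nu\,\mathbb Eu^2=V .$$

The conditional second moments of all iterates are at most $CV$. Let $U_k$ be the largest conditional $L^4$ norm of $u_o^{(k)}$. The fourth cumulant at the next step is at most $\tau^2U_k^4$, so $U_{k+1}\le\sqrt\tau\,U_k+C\sqrt V$. Thus all conditional fourth moments, including those of $u$, are at most $CV^2$.

Assign to each node the value of $u$ obtained by taking that node as the root. By the Palm formula for Poisson processes, the expected sum over the links at $o$ is given by $\langle\!\langle\cdot\rangle\!\rangle$, with endpoint values
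$$v=u+\kappa tu',\qquad v'=u'+\kappa tu .$$
Direct expansion gives
$$\frac{t^2(v^2+v'^2)-2tvv'}{1-t^2}=-\kappa^2t^2(u^2+u'^2)-2tuu'+(1-\kappa)^2t^2\,\frac{u^2+u'^2-2tuu'}{1-t^2}.$$
We have $\langle\!\langle t^2u^2\rangle\!\rangle=\langle\!\langle t^2u'^2\rangle\!\rangle=\nu V\le1/(1-\kappa)$. The quadratic form of $\mathcal H$ per node is therefore at most
$$V-\kappa^2\nu V-\langle\!\langle tuu'\rangle\!\rangle+\frac{(1-\kappa)^2\nu V}{1-\tau}\le1+\frac\delta2-\langle\!\langle tuu'\rangle\!\rangle .\tag{B1}$$

**The nonlinear correction.** Multiply the field by an amplitude $\lambda>0$. Put
$$\mathcal R(z,z')=m(z)m(z')-zz',\qquad\zeta=\lambda\max(|u|,|u'|).$$
Then $|\mathcal R(\lambda u,\lambda u')|\le\zeta^4$. Both partial derivatives of $\mathcal R$ are at most $16\zeta^3$ in modulus on $[-2\zeta,2\zeta]^2$. With $K=t/(1-t^2)$, it follows that
$$|K\mathcal R(\lambda v,\lambda v')-t\mathcal R(\lambda u,\lambda u')|\le\frac{33\,t^2\zeta^4}{1-\tau^2}.\tag{B2}$$

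Let $\bar m(a)=\mathbb E[m(\lambda u)\mid\sigma_o=a]$, and let $\bar Q$ be the tree value of $Q/n$ for this field. Equations (B1) and (B2) give
$$\bar Q\le\lambda^2\Big(1+\frac\delta2\Big)-\langle\bar m,M\bar m\rangle_\pi+C\lambda^4V^2 .$$
Since $|m(z)|\le|z|$ and $|m(z)-z|\le|z|^3/2$,
$$\langle\bar m,M\bar m\rangle_\pi\ge\lambda^2\mu-C\|M\|\lambda^4V^2 .$$
Using $\delta\le\mu-1$ and $\|M\|\ge1$, we obtain
$$\bar Q\le-\frac{\mu-1}2\lambda^2+C\|M\|V^2\lambda^4 .$$
The best choice of $\lambda$ gives
$$\bar Q\le-\frac{(\mu-1)^2}{16C\|M\|V^2}\le-2c_0(\mu-1)w$$
for a suitable $c_0>0$.

**Transfer to the network.** If the neighborhood of radius $k$ of node $i$ is a tree, let $y_i$ be $\lambda u^{(k)}$ computed on that tree and truncated to $[-k,k]$. Otherwise put $y_i=0$.

By local convergence, $Q(y)/n$ converges in probability to the corresponding tree value. By the fourth-moment bounds and the moment bounds on the degrees, that value tends to $\bar Q$ as $k\to\infty$. A sufficiently large fixed $k$ proves the lemma. ∎
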